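\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\gt}{\hat{x}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Cs}{C_{\mathrm{stab}}}
\newcommand{\Cr}{C_{\mathrm{rob}}}
\newcommand{\Cp}{C_{\mathrm{proj}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{From a triangle inequality to stable and robust recovery: a short proof for generalized projected gradient descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the recovery of an approximately low-dimensional vector from noisy linear measurements by Generalized Projected Gradient Descent (GPGD). Joundi, Traonmilin and Aujol proved that GPGD converges linearly up to three error terms, due to the noise, the model and the projection. We give a shorter, self-contained proof of their theorem. It treats the descent step as a contraction on the model set, and the projected unknown as an approximate fixed point of that step. A triangle inequality then shows that every iteration contracts the distance to an explicit ball. The argument keeps the hypotheses and constants of the original proof, and needs no expansion of the error vector, no idempotence and no geometric series. We also show that it can hold with equality, and we correct a misprint in the original statement.
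\end{abstract}

\section{Introduction}

We want to estimate a vector $\gt\in\bR^N$ from
\begin{equation}\label{eq:obs}
y=A\gt+e,
\end{equation}
where the matrix $A\in\bR^{m\times N}$ is known and the noise $e\in\bR^m$ is not. Typically $m<N$, and one compensates by assuming that $\gt$ is close to a model set $\Sigma\subset\bR^N$, such as the set of $k$-sparse vectors.

GPGD alternates a map $P$, which sends its input near $\Sigma$, with a correction computed from the measurements:
\begin{equation}\label{eq:gpgd}
x_{n+1}=P(x_n)-\mu L(AP(x_n)-y).
\end{equation}
Here $\mu>0$ is the step size and $L\in\bR^{N\times m}$ is the back-projection. With $L=A^T$, this is iterative hard thresholding if $P$ keeps the $k$ entries of largest magnitude, and a plug-and-play method if $P$ is a denoiser.

The main theorem of Joundi, Traonmilin and Aujol \cite[Theorem 3.1]{JTA} bounds the error of \eqref{eq:gpgd} when the measurements are noisy, $\gt$ lies outside $\Sigma$, and $P$ only approximates a projection. In this paper, we reduce its proof to one displayed estimate, in which each hypothesis on the operators is used once.

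\subsection{Contributions}

In Section~\ref{sec:main}, we state the theorem, explain the argument and compare it with the original one. The complete proof is in Appendix~\ref{app:proof}. It relies only on the definitions of Section~\ref{sec:def}.

In Section~\ref{sec:more}, we record what the same lines give beyond the theorem: contraction towards a ball, a free choice of the reference point in $\Sigma$, and a version for nonlinear descent steps.

In Appendix~\ref{app:sharp}, we give an example where the estimate is an equality at every iteration. In Appendix~\ref{app:typo}, we show that an extra factor $\mu$ printed in the second bound of \cite{JTA} has to be removed.

\subsection{Related work}

Linear convergence under a restricted isometry property is classical for iterative hard thresholding \cite{BD,Foucart} and for projections onto unions of subspaces \cite{Blumensath}. Inexact orthogonal projections are treated in \cite{GD}, and plug-and-play priors with a global Lipschitz condition in \cite{Liu}.

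The restricted Lipschitz constant and the rate $\delta\beta$ come from \cite[Theorem 2.1]{TAG}, which covers the case without errors. We reuse its two-line argument for one of our three terms. Noise was added in \cite[Theorem 2.1]{JTN}. Model error, projection error and general back-projections were added in \cite{JTA}, whose Appendix A is the only earlier proof of the full statement that we know. The later note \cite{TA} treats a modified regularization-by-denoising algorithm for $\gt\in\Sigma$, again by expanding the error vector and then using an induction.

Our tools are standard. Counting the model error as part of the noise is usual in compressed sensing, see for example \cite[Section 6]{NT}. The analysis of inexact iterates of a contraction in a metric space goes back at least to Ostrowski \cite{Ostrowski}. The invariant ball around an approximate fixed point is familiar from the local form of Banach's fixed point theorem, and Palais \cite{Palais} used a three-term triangle inequality to remove the geometric series from the proof of that theorem. Our contribution is to apply this point of view to GPGD.

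\section{Notations and definitions}\label{sec:def}

The set $\Sigma\subset\bR^N$ is nonempty and otherwise arbitrary. We write $\|\cdot\|_{\op}$ for the operator norm induced by $\|\cdot\|_2$, and we set $0^0=1$. The following notions are those of \cite{TAG,JTA}.

\begin{definition}[Restricted isometry constant]
For $B\in\bR^{N\times N}$, the constant $\delta_\Sigma(B)$ is the least $\delta\geq0$ such that
\begin{equation}\label{eq:ric}
\|(I-B)(u-v)\|_2\leq\delta\|u-v\|_2\qquad\text{for all }u,v\in\Sigma.
\end{equation}
\end{definition}

\begin{definition}[Generalized projection, restricted Lipschitz constant]
A generalized projection $P_\Sigma$ assigns to each $z\in\bR^N$ a nonempty subset $P_\Sigma(z)$ of $\Sigma$. Its restricted Lipschitz constant $\beta_\Sigma(P_\Sigma)$, when it exists, is the least $\beta\geq0$ such that
\begin{equation}\label{eq:lip}
\|u-v\|_2\leq\beta\|z-v\|_2\qquad\text{for all }z\in\bR^N,\ u\in P_\Sigma(z),\ v\in\Sigma.
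\end{equation}
\end{definition}

If $P_\Sigma$ takes several values, $P_\Sigma(x_n)$ denotes the one selected at step $n$, and $P_\Sigma(\gt)$ denotes one that is fixed throughout. All these selections are arbitrary. The model error is $d_{P_\Sigma}(\gt,\Sigma):=\|\gt-P_\Sigma(\gt)\|_2$.

\section{Stable and robust linear recovery from a triangle inequality}\label{sec:main}

Write the iteration as $x_{n+1}=G(P(x_n))$, where $G(z):=z-\mu L(Az-y)$ is the descent step, and let $p:=P_\Sigma(\gt)$. We go from $x_{n+1}$ to $p$ along the path
\[
G(P(x_n))\ \longrightarrow\ G(P_\Sigma(x_n))\ \longrightarrow\ G(p)\ \longrightarrow\ p .
\]

\noindent\textbf{Projection error.} The first leg is short because $P$ is close to $P_\Sigma$ and $G$ is Lipschitz.

\noindent\textbf{Contraction.} The second leg is at most a fraction of $\|x_n-p\|_2$. The projection multiplies the distance to $p$ by at most $\beta$, and $G$ multiplies distances between points of $\Sigma$ by at most $\delta$.

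\noindent\textbf{Noise and model error.} The third leg measures how far $p$ is from being fixed by $G$. It does not depend on $n$, and it is the only place where $e$ and $\gt-p$ enter.

Adding the three lengths gives the result.

\begin{theorem}[Joundi, Traonmilin and Aujol]\label{th:main}
Let $\mu>0$ and $\eta\geq0$. Let $P_\Sigma$ be a generalized projection onto $\Sigma$, and let $P=P_\Sigma+R$ with $\|R(z)\|_2\leq\eta$ for every $z\in\bR^N$. Assume that $\delta:=\delta_\Sigma(\mu LA)$ and $\beta:=\beta_\Sigma(P_\Sigma)$ satisfy $\delta\beta<1$, and set
\[
\Cs:=\frac{\mu}{1-\delta\beta},\qquad
\Cr:=\frac{\|\mu LA\|_{\op}}{1-\delta\beta},\qquad
\Cp:=\frac{\|I-\mu LA\|_{\op}}{1-\delta\beta},\qquad
\Cr':=1+\Cr .
\]
Then, for every $x_0\in\bR^N$ and $n\geq0$, the iterates \eqref{eq:gpgd} satisfy
\begin{align}
\|x_n-P_\Sigma(\gt)\|_2&\leq(\delta\beta)^n\|x_0-P_\Sigma(\gt)\|_2+\Cs\|Le\|_2+\Cr\,d_{P_\Sigma}(\gt,\Sigma)+\Cp\,\eta,\label{eq:b1}\\
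\|x_n-\gt\|_2&\leq(\delta\beta)^n\|x_0-P_\Sigma(\gt)\|_2+\Cs\|Le\|_2+\Cr'\,d_{P_\Sigma}(\gt,\Sigma)+\Cp\,\eta.\label{eq:b2}
\end{align}
\end{theorem}

In \cite{JTA}, the noise term of the second bound is printed as $\Cs\|\mu Le\|_2$, which counts $\mu$ twice. The proof given there ends with exactly \eqref{eq:b2}. The printed version follows from \eqref{eq:b2} when $\mu\geq1$, and has a counterexample for every $\mu<1$ (Appendix~\ref{app:typo}).

The original proof is already elementary, and it passes through the same one-step inequality as ours, namely \eqref{eq:step} below. We shorten both the way to that inequality and the way from it to the theorem.
\begin{itemize}
\item In \cite{JTA}, five successive equalities rewrite $x_{n+1}-p$ as a sum of four vectors, which are then estimated over three displays. Here the error vector is never expanded. Each leg of the path already has the form to which a hypothesis applies.
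\item In \cite{JTA}, the idempotence of $P_\Sigma$ is quoted from \cite{TAG}. We only use that $p\in\Sigma$.
\item In \cite{JTA}, a formula with partial geometric sums is proved by induction, and the sums are then bounded. We subtract the final error level from both sides first. What remains is a recursion $u_{n+1}\leq\delta\beta\,u_n$, as in the case without errors, so there is nothing to sum.
\end{itemize}

\section{Further consequences of the argument}\label{sec:more}

The following remarks are read off Appendix~\ref{app:proof}, and are not needed for it. We write
\begin{equation}\label{eq:r}
r:=\Cs\|Le\|_2+\Cr\|\gt-p\|_2+\Cp\,\eta .
\end{equation}

\noindent\textbf{Contraction towards a ball.} Let $\mathcal B$ be the closed ball with center $p$ and radius $r$, so that $\operatorname{dist}(z,\mathcal B)=\max(\|z-p\|_2-r,0)$. Inequality \eqref{eq:step} gives
\[
\operatorname{dist}(x_{n+1},\mathcal B)\leq\delta\beta\,\operatorname{dist}(x_n,\mathcal B).
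\]
In particular, iterates that enter $\mathcal B$ stay there.

\medskip
\noindent\textbf{Choice of the reference point.} The proof works for any $p\in\Sigma$, with $r$ given by \eqref{eq:r}. Letting $n\to\infty$ and then taking the infimum over $p$, we get
\[
\limsup_{n\to\infty}\|x_n-\gt\|_2\leq\Cs\|Le\|_2+\Cr'\inf_{p\in\Sigma}\|\gt-p\|_2+\Cp\,\eta .
\]
Thus the limiting error is controlled by the Euclidean distance from $\gt$ to $\Sigma$, which is at most $d_{P_\Sigma}(\gt,\Sigma)$, even when $P_\Sigma$ is not an orthogonal projection.

\medskip
\noindent\textbf{Nonlinear descent steps.} Linearity only serves to compute the Lipschitz constants of $G$ and the vector $G(p)-p$. Let $G$ be any map that is $K$-Lipschitz on $\bR^N$ and $\delta$-Lipschitz on $\Sigma$, with $\delta\beta<1$. The same three legs give \eqref{eq:contract} for the iteration $x_{n+1}=G(P(x_n))$, with
\[
r=\frac{K\eta+\|G(p)-p\|_2}{1-\delta\beta}.
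\]

\section{Conclusion}

The recovery theorem of \cite{JTA} follows from a triangle inequality along three legs and a shift by the final error level. The argument also identifies a ball towards which GPGD contracts at every step. For arbitrary model sets, the three constants of \eqref{eq:b1} cannot be lowered. We have not addressed whether they can be for particular models, such as sparse vectors.

\appendix

\section{Proof of Theorem~\ref{th:main}}\label{app:proof}

\begin{proof}
Let $p=P_\Sigma(\gt)$, and let $r$ be the sum of the last three terms of \eqref{eq:b1}. The map $G(z)=z-\mu L(Az-y)$ is affine with linear part $I-\mu LA$, and $G(p)-p=\mu Le+\mu LA(\gt-p)$. Hence
\begin{equation}\label{eq:step}
\begin{split}
\|x_{n+1}-p\|_2
&\leq\|G(P(x_n))-G(P_\Sigma(x_n))\|_2+\|G(P_\Sigma(x_n))-G(p)\|_2+\|G(p)-p\|_2\\
&\leq\|I-\mu LA\|_{\op}\,\eta+\delta\beta\|x_n-p\|_2+\bigl(\mu\|Le\|_2+\|\mu LA\|_{\op}\|\gt-p\|_2\bigr)\\
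&=r+\delta\beta\bigl(\|x_n-p\|_2-r\bigr),
\end{split}
\end{equation}
where the middle term is bounded by \eqref{eq:ric} and then \eqref{eq:lip}, since $P_\Sigma(x_n)$ and $p$ lie in $\Sigma$. Subtracting $r$ and iterating,
\begin{equation}\label{eq:contract}
\|x_n-p\|_2-r\leq(\delta\beta)^n\bigl(\|x_0-p\|_2-r\bigr).
\end{equation}
As $r\geq0$, this gives \eqref{eq:b1}. Adding $\|p-\gt\|_2$ gives \eqref{eq:b2}.
\end{proof}

\section{A case of equality}\label{app:sharp}

The tightness of the rate without errors is discussed in \cite[Remark 2.2]{TAG}. In the following example, the rate and the three error terms are attained together.

\begin{lemma}\label{lem:sharp}
Let $\delta>0$ and $\beta\geq1$ satisfy $\delta\beta<1$, and let $d,e,\eta>0$. There is an instance of Theorem~\ref{th:main} with $N=m=1$, constants $\delta$ and $\beta$, model error $d$, noise $e$ and projection error $\eta$, in which \eqref{eq:contract} is an equality for every $n$.
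\end{lemma}

\begin{proof}
Take $\Sigma=(-\infty,0]$, $A=L=1$, $\mu=1+\delta$, $\gt=d$, $R\equiv-\eta$, any $x_0>d$, and
\[
P_\Sigma(z)=\begin{cases}\min(z,0)&\text{if }z\leq d,\\-\beta z&\text{if }z>d.\end{cases}
\]
Since $1-\mu LA=-\delta$, the restricted isometry constant is $\delta$. Let $v\leq0$. If $z\leq d$, then $|P_\Sigma(z)-v|\leq|z-v|$. If $z>d$, then $|P_\Sigma(z)-v|\leq\beta z+|v|\leq\beta|z-v|$, with equality for $v=0$. So the restricted Lipschitz constant is $\beta$.

Here $p=0$ and $(1-\delta\beta)r=\mu e+\mu d+\delta\eta$. Whenever $x_n>d$,
\[
x_{n+1}=-\delta(-\beta x_n-\eta)+\mu(d+e)=r+\delta\beta(x_n-r),
\]
and the middle expression exceeds $d$. Thus $x_n>d$ and $|x_n-p|-r=(\delta\beta)^n(|x_0-p|-r)$ for all $n$.
\end{proof}

In this example $|x_n-p|\to r$. So none of $\Cs$, $\Cr$, $\Cp$ can be lowered in \eqref{eq:b1} while the other two are kept, as long as $\Sigma$ is allowed to be an arbitrary set. We make no such claim for $\Cr'$.

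\section{A remark on the noise term in the second bound}\label{app:typo}

Fix $0<\mu<1$ and $0<\eta<1-\mu$. Take $N=2$, $m=1$ and $\Sigma=\bR\times\{0\}$. Let $P_\Sigma$ be the orthogonal projection onto $\Sigma$, and let
\[
R=0,\qquad A=(\mu^{-1/2},\,0),\qquad L=A^T,\qquad \gt=x_0=0,\qquad e=\mu^{-1/2}.
\]
Then $\mu LA=\operatorname{diag}(1,0)$, so $\delta=0$, $\beta=1$, $\Cs=\mu$ and $\Cp=1$. The first iterate is $x_1=\mu Le=(1,0)^T$, so $\|x_1-\gt\|_2=1$. With $\Cs\|\mu Le\|_2$ as its noise term, the right-hand side of \eqref{eq:b2} would be $\mu+\eta<1$. The extra factor $\mu$ in the statement of \cite{JTA} must therefore be removed, in agreement with the proof given there.

\end{document}
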